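# CONVERGENT ITERATES OF FINITE EXPECTED LENGTH FOR SEMI-INFINITE PROGRAMS WITH CERTIFIED INNER MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mayne, Polak and Trahan proved that the accumulation points of a subsequence of their outer approximations iterates are feasible F. John points. We give a different, randomized algorithm whose entire sequence converges to one such point and has expected length at most $35\,n\ln(2n)D$ in the maximum norm. The functions need only be continuously differentiable in the $n\ge2$ variables. We require a feasible starting point, a cube of side $D$ enclosing the feasible points of no greater cost, a bound on the gradients, and inner maximization to a prescribed tolerance. The last requirement cannot be replaced by their convergence hypothesis on the inner maximization. When $n\ge3$ and the gradients have a known Lipschitz constant, accuracy $\varepsilon$ takes $O(\varepsilon^{-(n-1)/2}\log^n(1/\varepsilon))$ evaluations. No method that converges on all such problems has a smaller exponent.

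## 1. Introduction

A design specification that must hold over a range of frequencies, times or tolerances leads to the problem

$$P:\quad \min\{f(z)\mid \phi(z,\omega)\le0,\ \omega\in\Omega\},\tag{1}$$

where $z\in\mathbb R^n$ and $\Omega$ is compact. Several functional constraints, and ordinary ones, are included by letting $\Omega$ be a disjoint union.

Theorem 2.1 of Mayne, Polak and Trahan [Ref. 1] concerns an outer approximations algorithm for nonconvex $P$. It shows that the accumulation points of a designated subsequence of iterates are feasible and satisfy the F. John condition. Gonzaga and Polak [Ref. 2] obtained this for the accumulation points of the full sequence. The recent nonsmooth results of Bigi and Tomassini [Ref. 3] also concern accumulation points, and the quadratic rate of Seidel and Küfer [Ref. 4] takes convergence of the iterates as a hypothesis.

In nonconvex optimization, convergence and the stronger property $\sum\|z_{i+1}-z_i\|<\infty$ are usually derived from a Kurdyka–Łojasiewicz inequality [Refs. 5,6,7]. Such an inequality can fail for $C^\infty$ functions, and then even a bounded gradient trajectory need not converge [Ref. 5].

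We obtain both properties for continuously differentiable data, without such an inequality, a constraint qualification or isolated solutions (Theorem 2.1). In addition to the smoothness assumed in [Ref. 1], we need a feasible starting point, an enclosing cube, a gradient bound, and a subroutine that maximizes $\phi(z,\cdot)$ to a prescribed tolerance. With only the subroutine postulated in [Ref. 1], no method can guarantee convergence (Theorem B1). For Lipschitz gradients and $n\ge3$ we also determine the cost of convergence: the optimal exponent of $1/\varepsilon$ is $(n-1)/2$ (Theorems 2.2 and B2). These are theoretical results, since the work grows exponentially with $n$.

The conceptual scheme is as follows. Keep a cube containing a feasible point that is better than every feasible point of its boundary. Examine the hyperplanes that bisect the cube. Either they too can be excluded, and the cube is halved, or there are nearly stationary points close to them.

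Trapping of this kind was developed for smooth minimization by Vavasis [Ref. 8], Bubeck and Mikulincer [Ref. 9], and Hollender and Zampetakis [Ref. 10]. The exponent $(n-1)/2$ appears in that line of work as the cost of covering a hyperplane. Those methods find one approximate solution for a fixed tolerance. To obtain a sequence of finite length for $P$, two obstacles must be overcome.

(i) An exclusion must remain valid at all later tolerances, although the constraints are evaluated inexactly and may be degenerate. We certify each exclusion with a margin.

(ii) The cube may stop shrinking, and the nearly stationary points may then wander along a hyperplane. Always choosing the first surviving branch of a subdivision tree, a familiar device from König's lemma, gives convergence but does not bound the length. We order the branches at random. The harmonic estimate that makes this work, and its use on trees, come from online algorithms [Refs. 11,12].

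## 2. The Algorithm

Throughout, $n\ge2$, cubes are closed and parallel to the axes, and $\|\cdot\|$ is the Euclidean norm. Let

$$\psi(z)\triangleq\max_{\omega\in\Omega}\phi(z,\omega),\qquad F\triangleq\{z\mid\psi(z)\le0\}.$$

**Assumption 2.1:** $f$ is continuously differentiable, and $\phi$ and $\nabla_z\phi$ are continuous.

**Assumption 2.2:** $\Omega$ is a nonempty compact metric space.

**Assumption 2.3:** A deterministic subroutine, given $z$ and $\tau>0$, returns an $\omega\in\Omega$ with $\phi(z,\omega)\ge\psi(z)-\tau$.

**Assumption 2.4:** We know a cube $Q_0$ of side $D$ and a point $x_0\in F\cap Q_0$ such that $f>f(x_0)$ on $F\cap\partial Q_0$. We also know a bound $M>0$ for $\|\nabla f\|$ and all $\|\nabla_z\phi(\cdot,\omega)\|$ on $Q_0$.

The first two assumptions are those of [Ref. 1]. A grid search satisfies the third when a Lipschitz constant in $\omega$ is known. The next assumption is used only for counting work.

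**Assumption 2.5:** On the cube of side $3D$ concentric with $Q_0$, the maps $\nabla f$ and $\nabla_z\phi(\cdot,\omega)$ have a known common Lipschitz constant $L>0$.

An *evaluation* is a call of the subroutine, or a computation of $f$ or of one $\phi(\cdot,\omega)$, with its gradient, at one point.

We measure optimality by means of the compact convex set

$$G(z)\triangleq\operatorname{co}\big(\{(0,\nabla f(z))\}\cup\{(\phi(z,\omega),\nabla_z\phi(z,\omega))\mid\omega\in\Omega\}\big)$$

and the function

$$\kappa(z)\triangleq\min_{(b,g)\in G(z)}\max\{\psi(z),\,-b,\,\|g\|\}.\tag{2}$$

**Proposition 2.1:** Let Assumptions 2.1 and 2.2 hold.

(i) $\kappa(z)=0$ if and only if $z$ is a feasible F. John point. In particular, $\kappa$ vanishes at local minimizers of $P$.

(ii) $\kappa$ is continuous. Under Assumptions 2.4 and 2.5 it is Lipschitz on $Q_0$, with constant $\max\{L,M\}$.

**Proof:** At a feasible point, $b\le0$ for every $(b,g)\in G(z)$. Hence $\kappa(z)=0$ means that $z\in F$ and $(0,0)\in G(z)$. This is F. John's necessary condition for a local minimum with a compact index set [Ref. 13]. For (ii), use the weights and indices that attain (2) at one point as a candidate at another. □

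The optimality function of [Ref. 1] satisfies, by the minimax theorem,
$$\theta_\Omega(z)=\max\{b-\tfrac12\|g\|^2\mid(b,g)\in G(z)\}\qquad(z\in F).$$
So $\kappa(z)=0$ is exactly the conclusion "$z\in F$ and $\theta_\Omega(z)=0$" of that paper.

We shall use the function of the method of centers,

$$H_t(z)\triangleq\max\{f(z)-t,\ \psi(z)\}.\tag{3}$$

It does not decrease when $t$ is lowered, and $H_t(z)\le0$ means that $z$ is feasible with cost at most $t$.

The Master Algorithm calls a subalgorithm, the *trial*, constructed in Appendix A. Its inputs are a cube $Q\subset Q_0$, a cube $B\subset Q$ of side $\sigma$, a union $A$ of facets of $B$, and numbers $u$ and $\varepsilon>0$. Put $\eta=\varepsilon\sigma$. If $H_u>4\eta$ on $\partial Q$, the trial ends after finitely many evaluations in one of two ways (Theorem A1).

*Acceptance.* It returns a $y\in Q$ with

$$\operatorname{dist}_\infty(y,B)\le\sigma,\qquad f(y)\le u+3\eta,\qquad\kappa(y)\le6(1+D)\varepsilon.\tag{4}$$

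*Rejection.* It returns a $t\le u$ with $H_t>2\eta$ on $A$. If $t<u$, it also returns a $y\in Q$ with $H_t(y)\le0$.

Let $W(Q)$ be the part of $Q$ lying in the $n$ coordinate hyperplanes through its center. Put $K=4n^2$. The *cells* of $Q$ form a tree: $Q$ has depth $0$, and each cell is divided into $K^n$ equal children. Since $K$ is even, a cell of positive depth that meets $W(Q)$ does so in a union of facets.

Give the children of each cell a uniformly random order. These orders are independent, are drawn when first needed, and are then kept. They induce a lexicographic order on the cells of each depth. Finally, let $J_i$ be the least integer $j\ge1$ with $K^j\ge i^2$.

**Master Algorithm**

**Data:** $x_0$, $Q_0$, $M$, and $L$ if available.

**Step 0:** Set $i=1$, $x=x_0$, $u=f(x_0)$, $Q=Q_0$ and $\mathcal L=\{Q\}$. Find $\varepsilon_0\in(0,1]$ with $H_u>2\varepsilon_0D$ on $\partial Q_0$ (see Appendix A).

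**Step 1:** Let $\varepsilon_i=2^{-i}\varepsilon_0$ and let $s$ be the side of $Q$. If $s\le\varepsilon_i$, set $z_i=x$, set $i=i+1$ and repeat Step 1.

**Step 2:** Refine the cells of $\mathcal L$ to depth $J_i$, keeping those that meet $W(Q)$. In a fixed nonrandom order, apply the trial to each $B\in\mathcal L$, with $A=B\cap W(Q)$ and $\varepsilon=\varepsilon_i$. On acceptance, record the point as $y_B$. On rejection, delete $B$ from $\mathcal L$ and, if $t<u$, set $u=t$ and $x=y$.

**Step 3:** If $\mathcal L$ is empty, replace $Q$ by the one of its $2^n$ half-size subcubes that contains $x$, set $\mathcal L=\{Q\}$ and go to Step 1.

**Step 4:** Let $B_i$ be the first cell of $\mathcal L$ in the random lexicographic order. Set $z_i=y_{B_i}$, set $i=i+1$ and go to Step 1. □

The random orders affect only the choice of $z_i$ in Step 4. They have no influence on $Q$, $x$, $u$ or $\mathcal L$. Assumptions 2.1–2.4 are in force in the following analysis.

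**Proposition 2.2:** Every iteration ends. The point $z_i$ lies in the cube $Q$ current at the end of iteration $i$. Moreover, $\kappa(z_i)\to0$ and $\limsup f(z_i)\le f(x_0)$.

**Proof:** The number $\eta=\varepsilon_isK^{-J_i}$ never increases, and it is halved when $Q$ is replaced. The number $u$ never increases either. We claim that at all times

$$x\in Q,\qquad H_u(x)\le0,\qquad H_u>4\eta\ \text{ on }\partial Q.\tag{5}$$

Step 0 establishes (5), and trials preserve it.

Refinement does not change the part of $W(Q)$ covered by $\mathcal L$. Hence, when $\mathcal L$ becomes empty, every point of $W(Q)$ has belonged to a rejected set $A$, and $H_u>2\eta$ on $W(Q)$. So $x$ is interior to one half-size subcube, whose boundary lies in $W(Q)\cup\partial Q$. Since $\eta$ is now halved, (5) holds for that subcube.

Thus every trial is applicable and finite. Each return from Step 3 halves $s$, so every iteration ends.

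By (5), a minimizer of $f$ on $F\cap Q$ exists and is interior to $Q$. Hence $Q$ contains a zero of $\kappa$. A point $z_i$ chosen in Step 1 is therefore within $\sqrt n\,\varepsilon_i$ of such a zero, and $f(z_i)\le u$. A point chosen in Step 4 satisfies (4). Uniform continuity of $\kappa$ on $Q_0$ completes the proof. □

**Lemma 2.1:** For every choice of the orders, $\{z_i\}$ converges.

**Proof:** If $Q$ is replaced infinitely often, the iterates lie in nested cubes whose sides tend to zero.

Otherwise $Q$ is eventually constant, and all late iterations end in Step 4. Call a cell of depth $j\le J_i$ *live* at iteration $i$ if it contains a member of the list $\mathcal L$ in Step 4. Let $B_i^j$ be the cell of depth $j$ containing $B_i$. It is the first live cell of that depth.

The set of live cells of depth $j$ can only shrink. Thus $B_i^j$ moves only forward in a finite ordered set, and it is eventually constant. By (4), all late iterates lie in one cube of side $3sK^{-j}$. Since $j$ is arbitrary, the sequence is Cauchy. □

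**Lemma 2.2:** $\ \mathbb E\sum_{i\ge1}\|z_{i+1}-z_i\|_\infty\le35\,n\ln(2n)D$.

**Proof:** Fix one of the cubes $Q$, of side $s$, and consider the iterations that end with this cube. They form a nonrandom interval of integers. Those ending in Step 1 come first and give the same point.

Apart from steps of length zero, at most two of the corresponding steps $z_i\to z_{i+1}$ fail to join two Step 4 choices for $Q$. Each of these has length at most $s$.

For any remaining step, let $j\le J_i$ be the largest depth with $B_i^j=B_{i+1}^j$. By (4), the step has length at most $3sK^{-j}$. If $j<J_i$, the selected cell of depth $j+1$ changes at this step, and the old one is never selected again. Let $N_j$ be the number of distinct cells that occur as $B_i^j$. The total length associated with $Q$ is at most

$$2s+3s\sum_{i\ge1}K^{-J_i}+3s\sum_{j\ge0}K^{-j}N_{j+1}.\tag{6}$$

The *lifetime* of a cell is the supremum of the iterations at which it is live, or zero if there are none. Lifetimes are nonrandom. Rank the children of each cell by decreasing lifetime, breaking ties in a fixed way. Call the child of rank $r$ a *record* if it precedes the children of ranks $1,\dots,r-1$ in the random order. This has probability $1/r$.

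When a child is live, so are its siblings of smaller rank. Hence a child that is ever first among its live siblings is a record. A cell can therefore occur as $B_i^j$ only if it and all its ancestors of positive depth are records. The orders at different parents are independent, so

$$\mathbb EN_j\le\Big(\sum_{r=1}^{K^n}\frac1r\Big)^j\le h^j,\qquad h\triangleq1+2n\ln(2n).$$

For $n\ge2$ we have $h\le K/2$. Also $\sum K^{-J_i}\le\sum i^{-2}<2$. The expectation of (6) is thus at most $(8+6h)s$. The sides of the successive cubes sum to at most $2D$, and
$$16+12h=28+24\,n\ln(2n)\le35\,n\ln(2n).\qquad\square$$

Propositions 2.1 and 2.2 and the two lemmas give the main result.

**Theorem 2.1:** Let $n\ge2$ and let Assumptions 2.1–2.4 hold. For every outcome of the random orders, the entire sequence constructed by the Master Algorithm converges to a point $z^*$ with

$$z^*\in F,\qquad\theta_\Omega(z^*)=0,\qquad f(z^*)\le f(x_0).$$

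Furthermore,

$$\mathbb E\sum_{i\ge1}\|z_{i+1}-z_i\|_\infty\le35\,n\ln(2n)D.$$

In particular, the sequence has finite length almost surely. □

**Corollary 2.1:** Convergence to such a point, and almost surely finite length, can be obtained under the same assumptions without knowing $M$.

**Proof:** Use the first form of the search in Appendix A. The algorithm then needs $M$ only as a Lipschitz constant of $f$ and $\psi$ on $Q_0$.

Guess $M=1$. In parallel with the algorithm, test the two Lipschitz inequalities on all pairs from a countable dense subset of $Q_0$, with all tolerances $2^{-m}$. When a test proves a violation, double $M$ and restart both processes.

A false guess is refuted in finite time, and a true one is never refuted. After finitely many iterates, a run with a valid constant begins and continues forever. □

If no feasible point is known, Theorem 2.1 can first be applied to $\min\{w\mid\phi(z,\omega)\le w,\ \omega\in\Omega\}$, provided that this problem satisfies Assumption 2.4. At the limit, zero is a convex combination of gradients of maximal constraints. Under Assumption A2 of [Ref. 1] this forces $\psi<0$, so a feasible point can be recognized after finitely many iterations.

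**Theorem 2.2:** Let $n\ge3$, let Assumptions 2.1–2.5 hold, and use the second form of the search in Appendix A. Then, in addition to the conclusions of Theorem 2.1, all iterates produced after the first

$$O\big(\varepsilon^{-(n-1)/2}\log^n(1/\varepsilon)\big)$$

evaluations satisfy $\kappa(z_i)\le\varepsilon$. The implied constant depends only on $n,D,L,M$ and $\varepsilon_0$.

**Proof:** Since $\kappa$ is Lipschitz, the proof of Proposition 2.2 gives $\kappa(z_i)=O(\varepsilon_i)$.

Put $R=K^{J_i}\le Ki^2$. One execution of Step 2 tries $O(R^{n-1})$ cells of side $s/R$. By Theorem A1, the number of evaluations it uses is

$$O\Big(i\big[R^{n-1}+(Rs/\varepsilon_i)^{(n-1)/2}+R^{n-2}s/\varepsilon_i\big]\Big).$$

Iteration $i$ executes Step 2 at most $O(i)$ times, with geometrically decreasing $s$. Its cost is therefore

$$O\big(i^{2n}+i^n\varepsilon_i^{-(n-1)/2}+i^{2n-3}\varepsilon_i^{-1}\big)=O\big(i^n\varepsilon_i^{-(n-1)/2}\big),$$

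because $n\ge3$. Now sum over $i\le\log_2(1/\varepsilon)+O(1)$. □

## Appendix A

The trial consists of a search on $A$ followed by a local descent. The descent works with finitely many linearized constraints and drops all of them after each move.

### AI. Definitions

The *pieces* of $H_t$ are $p_0=f-t$ and $p_\omega=\phi(\cdot,\omega)$ for $\omega\in\Omega$, where $0$ is an additional index.

We use the centroid rule of Levin and Newman. Given a cube $C$ of dimension $d$, with $1\le d\le n$, set $C_1=C$. Let $\zeta_k$ be the centroid of $C_k$. A *cut* by a vector $g_k$ produces

$$C_{k+1}=\{z\in C_k\mid\langle g_k,z-\zeta_k\rangle\le0\}.$$

Put

$$\lambda=\min\{1/2,\ \varepsilon/(4\sqrt nM)\},\qquad N=\lceil3n\ln(1/\lambda)\rceil.$$

**Lemma A1:** After $N$ cuts, every $z\in C$ satisfies $\langle g_k,z-\zeta_k\rangle\ge-\lambda\|g_k\|\operatorname{diam}C$ for some $k\le N$.

**Proof:** Suppose this fails at $z$. Then no $g_k$ is orthogonal to $C$, and $z+\lambda(C-z)\subset C_{N+1}$. By Grünbaum's theorem [Ref. 14], each side of a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $\lambda^d\le(1-1/e)^N<e^{-N/3}\le\lambda^n$, which is impossible. □

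### AII. The Subalgorithms

**Search.** Start with $t=u$. To *visit* a point $z\in A$, call the subroutine with tolerance $\eta/4$, obtaining $\omega$. If $\phi(z,\omega)\le11\eta/4$ and $f(z)-t<3\eta$, set $t=f(z)-3\eta$ and $y=z$.

After the visit, one of the pieces $p_0,p_\omega$ is at least $11\eta/4$ at $z$. Choose such a piece and call it the *witness*. Its inequality persists when $t$ is lowered later.

*First form.* Visit a finite subset of $A$ that comes within $\eta/(2M)$ of every point of $A$.

*Second form* (under Assumption 2.5). Divide $A$ into $O(1+(\sigma/\varepsilon)^{(n-1)/2})$ cubes $C$ of dimension $n-1$ with $L(\operatorname{diam}C)^2\le\eta/2$. In each, visit $N$ successive centroids, cutting by the gradient of the witness at the visited point. □

**Lemma A2:** Either form ends with $t\le u$ and $H_t>2\eta$ on $A$. If $t<u$, then $y\in A$ and $H_t(y)\le3\eta$.

**Proof:** At the last change of $t$, we have $f(y)-t=3\eta$ and $\psi(y)\le3\eta$.

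In the first form, Lipschitz continuity gives $H_t\ge11\eta/4-\eta/2$ on $A$. In the second, take $z\in C$ and the index $k$ of Lemma A1. In passing from $\zeta_k$ to $z$, the witness loses at most $\lambda M\sqrt n\,\sigma\le\eta/4$ in its linear term and at most $\eta/4$ in the Taylor remainder. Both forms give $H_t\ge9\eta/4$ on $A$. □

To execute Step 0 of the Master Algorithm, run the search on $A=\partial Q_0$ with $\sigma=D$ and $\varepsilon=1,\frac12,\frac14,\dots$ until it returns $t=u$. Take this $\varepsilon$ as $\varepsilon_0$. The process stops at the latest when $3\varepsilon D<\min_{\partial Q_0}H_u$, and this minimum is positive by Assumption 2.4.

**Trial**

**Step 0:** Run the search. If $t=u$, reject. Otherwise keep $t$ fixed, and set $a=3\eta$ and $\delta=\sigma$.

**Step 1:** If $a=0$, reject and return $t,y$. Otherwise set $\tau=\varepsilon\delta$, $C=y+[-\delta,\delta]^n$ and $S=\emptyset$, and restart the centroid rule on $C$. Write $\ell_\nu$ for the linearization of $p_\nu$ at $y$.

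**Step 2:** At the next centroid $\zeta$, find an index $\nu$ with $p_\nu(\zeta)\ge H_t(\zeta)-\tau$.

**Step 3:** If $p_\nu(\zeta)>a-4\tau$, go to Step 4. Otherwise, set $y=\zeta$ and $a=a-3\tau$ if $\zeta\in Q$, and halve $\delta$ if $\zeta\notin Q$. Then go to Step 1.

**Step 4:** If $\ell_\nu(\zeta)<a-5\tau$, halve $\delta$ and go to Step 1.

**Step 5:** Add $\nu$ to $S$ and cut by $\nabla p_\nu(y)$. If

$$\min_{z\in C}\max_{\nu\in S}\ell_\nu(z)\ge a-6\tau,\tag{A1}$$

accept and return $y$. Otherwise go to Step 2. □

**Theorem A1:** Let Assumptions 2.1–2.4 hold and let $H_u>4\eta$ on $\partial Q$. Then the trial ends, with the acceptance or rejection properties stated in Section 2. Under Assumption 2.5, with the second form of the search, the number of evaluations is

$$O\Big(\big[1+(\sigma/\varepsilon)^{(n-1)/2}+\sigma/\varepsilon\big]\log(2+1/\varepsilon)\Big).$$

**Proof:** Throughout the descent, $y\in Q$ and $H_t(y)\le a$. The number $a/(3\varepsilon)$ starts at $\sigma$, falls by $\delta$ at each move, and is always a nonnegative integer multiple of $\delta$. Hence $y$ travels at most $\sigma$ in the maximum norm. Together with Lemma A2, this proves the rejection properties and the first two inequalities of (4).

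Suppose (A1) holds. By linear programming duality there are convex weights $\mu_\nu$, $\nu\in S$, with

$$\sum\mu_\nu\big(a-p_\nu(y)\big)+\delta\Big\|\sum\mu_\nu\nabla p_\nu(y)\Big\|_1\le6\varepsilon\delta.$$

All terms on the left are nonnegative. Thus the combined gradient has norm at most $6\varepsilon$. Since $a\ge0$, we also have $\sum_{\nu\ne0}\mu_\nu\phi(y,\nu)\ge-6\varepsilon\delta$. Finally, $\psi(y)\le3\varepsilon\sigma$. These three bounds give the last inequality of (4).

We turn to termination. Each stored linearization is at least $a-5\tau$ at its centroid, and $\lambda M\operatorname{diam}C\le\tau$. By Lemma A1, at most $N$ cuts can be made before acceptance or a return to Step 1.

The gradients are uniformly continuous on compact sets, uniformly in $\nu$. So there is a $\bar\delta>0$, independent of $y\in Q_0$, such that $\delta\le\bar\delta$ implies

$$|p_\nu-\ell_\nu|\le\tau/2\quad\text{on }C,\text{ for every }\nu.$$

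For such $\delta$, Step 4 cannot halve $\delta$. Neither can Step 3. Indeed, if $p_\nu(\zeta)\le a-4\tau$, then $H_t(\zeta)\le a-3\tau$, so every linearization is at most $a$ at both $y$ and $\zeta$. Hence $H_u\le H_t\le a+\tau/2<4\eta$ on the segment $[y,\zeta]$. The segment cannot meet $\partial Q$, and so $\zeta\in Q$.

Therefore $\delta\ge\min\{\sigma,\bar\delta/2\}$ always, and there are $O(1+\sigma/\bar\delta)$ moves and halvings. Under Assumption 2.5 we may take $\bar\delta=\varepsilon/(nL)$. Adding the cost of the search gives the stated count. □

## Appendix B

We give two families of examples. Their notation is local to this appendix, and $z=(v,y)$ with $v\in\mathbb R$.

A *method* chooses each evaluation as a measurable function of the earlier answers and a random seed. After $k$ evaluations it reports a point $\hat z_k=(v_k,y_k)$. Its other computations are unrestricted.

### BI. Inner Maximization without a Tolerance

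Assumption 2.3 of [Ref. 1] asks that the iterates of the inner subroutine converge to a maximizer, uniformly for $z$ in compact sets. It provides no error bound.

**Theorem B1:** Replace our Assumption 2.3 by that hypothesis, and keep Assumptions 2.1, 2.2 and 2.4. Then, already for $n=2$, no method converges almost surely to a feasible F. John point for every problem and every admissible subroutine.

**Proof:** For continuous $\alpha,\beta:[0,1]\to[0,2]$, minimize $y$ subject to $v^2-1\le0$ and

$$(2+\sin v)\alpha(\omega)+(2-\sin v)\beta(\omega)-y\le0,\qquad\omega\in[0,1].$$

Assumption 2.4 holds with $x_0=(0,8)$, $Q_0=[-9,9]^2$ and a fixed $M$. Our functions $\alpha,\beta$ will have a common maximizer. Any sequence $\omega(1),\omega(2),\dots$ converging to it is an admissible subroutine. If $\Delta=\max\alpha-\max\beta\ne0$, the only feasible F. John point has $v=-\operatorname{sign}\Delta$.

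Suppose a method succeeds on all these problems. We construct problems $P_j$ with $\Delta=(-1)^j2^{-j}$. In $P_j$, both functions attain their maxima throughout a closed interval $I_j$, and $\omega(m)$ is eventually constant in $I_j$. Begin with $\alpha=1$, $\beta=0$, $I_0=[0,1]$ and $\omega(m)=0$.

Given $P_j$, choose integers $k_j,m_j$, larger than their predecessors, such that the following holds with probability at least $1-2^{-j}$: we have $(-1)^jv_{k_j}\le-1/2$, and the first $k_j$ evaluations request no $\omega(m)$ with $m>m_j$.

Divide $I_j$ into $2^{j+1}k_j$ equal parts. The interior $U_j$ of one of them contains an index used in these evaluations with probability at most $2^{-j}$. To the function with the smaller maximum, add a continuous nonnegative bump supported in $U_j$. Let the bump attain its maximum $3\cdot2^{-j-1}$ throughout a closed interval $I_{j+1}$. For $m>m_j$, reset $\omega(m)$ to a fixed point of $I_{j+1}$. This defines $P_{j+1}$.

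The functions converge uniformly and remain in $[0,2]$. Their limits are maximized at the point $\bigcap I_j$, to which the limiting subroutine converges. The limiting problem differs from $P_j$ only on $U_j$ and for $m>m_j$. On it, therefore, $(-1)^jv_{k_j}\le-1/2$ with probability at least $1-2^{1-j}$. By the Borel–Cantelli lemma, $\{v_k\}$ almost surely diverges, a contradiction. □

### BII. The Cost of Convergence

**Theorem B2:** Let $n\ge3$, and let $r_k>0$ satisfy $r_k=o(k^{-2/(n-1)})$. For every method there is a problem with a $C^2$ cost and the single constraint $v^2-1\le0$ on which, almost surely, either $\{\hat z_k\}$ diverges or $\kappa(\hat z_k)>r_k$ infinitely often. The problem satisfies Assumptions 2.1–2.5, with data $x_0,Q_0,L,M$ depending only on $n$.

**Proof:** Put $d=n-1\ge2$, and write $B(c,w)$ for a closed ball in $\mathbb R^d$. We construct a random cost whose slope in $v$ alternates in sign on nested balls in the variable $y$. Each ball is hidden at the end of a thin channel. Hidden channels also underlie the lower bounds in [Refs. 8,9].

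*(a) Moving a ball.* Suppose an open set $U$ contains $B(c,w)$ and the segment $[c,p]$. For every sufficiently small $\rho>0$ there is a smooth diffeomorphism, compactly supported in $U$, that equals $y\mapsto p+\rho(y-c)$ on $B(c,w)$.

To obtain it, first contract the ball by the flow of a cut-off version of the field $c-y$. Then translate the contracted ball by the flow of a cut-off version of the constant field $p-c$.

*(b) The form of the cost.* Level $j$ will consist of nonrandom numbers $k_j,w_j,\sigma_j,\beta_j$, a nonrandom function $g_j$, a random point $c_j$ and a random diffeomorphism $\Phi_j$ of $\mathbb R^d$. The last two take finitely many values. With $I_j=B(c_j,w_j/4)$, we require

$$\Phi_j(y)=\frac{y-c_j}{w_j}\ \text{ on }B(c_j,w_j)\subset I_{j-1},\qquad\Phi_j=\beta_j\,\Phi_{j-1}\circ\Theta_j.\tag{B1}$$

Here $\beta_j\ge4$, and $\Theta_j$ is a diffeomorphism supported in $I_{j-1}$. The smooth function $g_j$ vanishes on $[0,1/4]$, has positive derivative on $(1/4,\beta_j)$, and is constant thereafter.

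At level $0$, take $c_0=0$, $w_0=\sigma_0=1$, $k_0=0$, $\Phi_0=\mathrm{id}$ and $\beta_0=\infty$, with $g_0(r)=r^2$ for $r\ge1$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Set

$$a_j=g_j(\|\Phi_j\|),\qquad\chi_j=\chi(\|\Phi_j\|)=\chi(\|\cdot-c_j\|/w_j),$$

$$f(v,y)=\sum_{j\ge0}a_j(y)+\sum_{j\ge1}\sigma_j\big(2+(-1)^jv\big)\chi_j(y).\tag{B2}$$

At any $y$, all the gradients $\nabla a_i$ and $\nabla\chi_i$ are nonnegative multiples of one vector. Indeed, they vanish if $y\in I_i$, while $\Phi_{i+1}=\beta_{i+1}\Phi_i$ near $y$ if $y\notin I_i$.

Moreover, if $i$ is the first index with $y\notin I_i$, then $1/4<\|\Phi_i(y)\|<\beta_i$, so $\nabla a_i(y)\ne0$. By compactness and the growth of $g_0$, there is a $\gamma_j>0$ such that $\|\nabla\sum_{i<j}a_i\|\ge\gamma_j$ outside $B(c_{j-1},w_{j-1}/2)$, for every outcome of the levels below $j$. Consequently,

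$$\|\nabla_yf(v,y)\|\ge\gamma_j\qquad\text{if }|v|\le2\text{ and }y\notin B(c_{j-1},w_{j-1}/2).\tag{B3}$$

*(c) Construction of level $j$.* For an integer $k$, put

$$m=k+1,\qquad N=2^jm,\qquad w=b\,w_{j-1}N^{-1/d}.$$

The constant $b=b(d)>0$ is so small that the interior of $I_{j-1}$ contains $N$ disjoint closed balls of radius $2w$. Since $r_k=o(k^{-2/d})$, we can fix $k=k_j>k_{j-1}$, and the corresponding $w_j=w$, so that

$$\sigma_j\triangleq32\,r_{k_j}\le\min\{2^{-j}w_j^2,\ \sigma_{j-1}/2,\ \gamma_j\}.\tag{B4}$$

Let $\Gamma$ be the set of centers of these $N$ balls.

Set $E_0=I_{j-1}$. For $l=1,\dots,m$, fix $N$ disjoint closed balls in the interior of $E_{l-1}$, and choose $E_l$ uniformly among them. Their centers are to avoid every line through two points of $\Gamma$, which is possible because $d\ge2$. By (a), there is a diffeomorphism $\Psi_l$, supported in the interior of $E_{l-1}$, that maps $E_l$ homothetically onto a ball concentric with $E_{l-1}$. Fix it as a function of the choices made so far. Let $\tilde\Theta=\Psi_1\circ\dots\circ\Psi_m$, and let $p$ be the center of $E_m$.

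The segments $[p,c]$, $c\in\Gamma$, meet only at $p$. Hence they have open neighborhoods $T_c\subset I_{j-1}$ that are pairwise disjoint outside $E_m$. Put $U_c=T_c\cup\operatorname{int}B(c,2w_j)$. A point outside $E_m$ belongs to at most two of the sets $U_c$.

Choose $c_j\in\Gamma$ uniformly and independently. By (a), take $\Psi_*$ supported in $U_{c_j}$ that maps $B(c_j,w_j)$ homothetically onto a small ball about $p$. Let $\Theta_j=\tilde\Theta\circ\Psi_*$. On $B(c_j,w_j)$ we have
$$\Phi_{j-1}(\Theta_j(y))=\rho(y-c_j),$$
where $\rho$ can be any sufficiently small positive number. Use the same $\rho$ for all the finitely many outcomes, and set $\beta_j=1/(\rho w_j)$. This gives (B1).

Finally, scale $g_j$ so that $a_j$ and its first two derivatives are bounded by $2^{-j}$ for every outcome.

By this choice and (B4), the series (B2) converges in $C^2$ on bounded sets, with uniform bounds. Also $f(0)\le3$, while $f\ge9$ at feasible points of the boundary of $[-3,3]^n$. The assumptions therefore hold with $x_0=0$ and $Q_0=[-3,3]^n$.

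*(d) The next ball stays hidden.* We claim that

$$\Pr\{y_{k_j}\in B(c_j,w_j)\}\le3\cdot2^{-j}.\tag{B5}$$

Condition on the seed and on the levels below $j$. Count the report $\hat z_{k_j}$ as query number $m$.

Outside $B(c_j,w_j)$, the terms of (B2) with index at least $j$ sum to $a_j$ plus a nonrandom affine function of $v$. Define $\tilde f$ by using this expression everywhere, with $\tilde\Theta$ in place of $\Theta_j$. Then $\tilde f$ does not depend on $c_j$, and it agrees with $f$ near every point with $y\notin U_{c_j}$.

Run the method on $\tilde f$, and consider the $y$-components of its queries. Outside $E_{l-1}$, the function $\tilde f$ is determined by $E_1,\dots,E_{l-1}$. So, if the first $l-1$ queries lie outside $E_{l-1}$, query $l$ is determined before $E_l$ is chosen. It then lies in $E_l$ with probability at most $1/N$. Thus all $m$ queries avoid $E_m$, except with probability at most $m/N$.

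Given that they do, they all avoid $U_{c_j}$, except with probability at most $2m/N$. In that case the runs on $f$ and $\tilde f$ coincide. Since $m/N=2^{-j}$, this proves (B5).

*(e) Accurate reports alternate.* Suppose $y\notin B(c_j,w_j)$ and $\kappa(v,y)\le r$, where $r=r_{k_j}=\sigma_j/32\le1/64$. Then $|v|\le9/8$, and there is a $\mu\in[0,1]$ with

$$\mu(1-v^2)\le r,\qquad|(1-\mu)\partial_vf+2\mu v|\le r,\qquad(1-\mu)\|\nabla_yf\|\le r.\tag{B6}$$

Note that $|\partial_vf|\le1$. If $\mu\ge1/2$, the first inequality gives $|2\mu v|\ge3/4$, which contradicts the second. Hence $\mu<1/2$ and $\|\nabla_yf\|\le2r<\gamma_j$.

By (B3), $y\in B(c_{j-1},w_{j-1}/2)$. Thus $\chi_i(y)=0$ for $i<j$ and $\chi_i(y)=1$ for $i\ge j$, so

$$(-1)^j\partial_vf=\sigma_j-\sigma_{j+1}+\dots\ge\sigma_j/2=16r.$$

The second inequality of (B6) now gives $2\mu(-1)^jv\le-7r$, whence $\mu>3r$. The first then gives $v^2\ge2/3$. Therefore $(-1)^jv\le-1/2$.

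By (B5) and the Borel–Cantelli lemma, almost surely $y_{k_j}\notin B(c_j,w_j)$ for all large $j$. If also $\kappa(\hat z_k)\le r_k$ for all large $k$, then $\{v_k\}$ diverges. Fubini's theorem provides one fixed $f$ for which this holds for almost every seed. □

In particular, suppose $p<(n-1)/2$. No method that converges almost surely on all problems satisfying Assumptions 2.1–2.5 can achieve $\kappa(\hat z_k)=O(k^{-1/p})$ on all of them, even with constants depending on the problem. To see this, take $r_k=k^{-q}$ with $2/(n-1)<q<1/p$.

## Conclusion

Under Assumptions 2.1–2.4, a statement about accumulation points can be replaced by convergence of the whole sequence. The expected length is bounded in terms of the dimension and the size of the initial cube alone. The bound concerns the iterates $z_i$, not the points visited inside the subalgorithms.

The stronger conclusion has a cost. On the examples of Theorem B2, reporting the best projected gradient iterate gives the usual rate $\kappa=O(k^{-1/2})$. For $n\ge6$, no method that converges on all such examples can match this rate.

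Two questions remain open here: how much of the logarithmic factor in Theorem 2.2 is necessary, and whether a deterministic method can guarantee finite length in every dimension.
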